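\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\eps}{\varepsilon}

\title{A phase transition in the large and moderate deviations of recursive kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recursive kernel density estimators defined by stochastic approximation, for which Slaoui (2013a) obtained a large deviations principle for two particular stepsizes. We obtain large and moderate deviations principles for the whole class of regularly varying stepsizes $(\gamma_n)$ with $\lim n\gamma_n\in\,]0,\infty]$. For a bandwidth of index $-a$ in dimension $d$, a phase transition occurs at $\lim n\gamma_n=1-ad$, the value that minimizes the variance. Below it, large deviations are caused by the first observations, their speed is smaller, and their rate function does not depend on the density. We describe the critical case, characterize the stepsizes with the best upper tail, and give a necessary and sufficient condition for Gaussian moderate deviations. We also find the exact exponent of the uniform deviations on arbitrary sets, without any moment assumption.
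\end{abstract}

\noindent\textit{Mathematics Subject Classification}: 62G07, 62L20, 60F10.\\
\textbf{Key Words:} Density estimation; Stochastic approximation; Large and moderate deviations; Phase transition.

\section{Introduction}

Consider independent random vectors $X_1,X_2,\ldots$ of $\R^d$ with a common density $f$. Given a kernel $K$, a bandwidth $(h_n)$ and a stepsize $(\gamma_n)$, Mokkadem et al.\ (2009) estimate $f$ by the stochastic approximation algorithm
\begin{equation}\label{algo}
f_n(x)=(1-\gamma_n)f_{n-1}(x)+\gamma_nh_n^{-d}K\Big(\frac{x-X_n}{h_n}\Big).
\end{equation}
The choice $\gamma_n=1/n$ gives the estimator of Wolverton and Wagner (1969), and the choice $\gamma_n=h_n^d/\sum_{k\le n}h_k^d$ gives that of Deheuvels (1973).

For the nonrecursive Rosenblatt estimator, large and moderate deviations go back to Louani (1998), Gao (2003) and Mokkadem et al.\ (2005). Mokkadem et al.\ (2006) treated the Wolverton--Wagner estimator; see Formica et al.\ (2024) for exponential inequalities. The work closest to ours is Slaoui (2013a). It gives the large deviations of (\ref{algo}) for the two stepsizes above, and states Gaussian moderate deviations for general stepsizes. On unbounded sets, its upper and lower bounds differ by a factor $\beta/(\beta+d)$, where $\beta$ is the order of a finite moment of $f$, and so do those of Mokkadem et al.\ (2006). The same method was later applied to regression and distribution functions (Slaoui, 2013b, 2019). It relies on the weights of the past observations being bounded by a multiple of the weight of the last one. This fails for small stepsizes, and we show that the deviations then change in nature.

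Recall that a sequence $(Z_n)$ of real random variables satisfies a large deviations principle (LDP) with speed $\nu_n\to\infty$ and good rate function $G$ if $G:\R\to[0,\infty]$ has compact level sets and, for all open $O$ and closed $A$,
\[
\liminf_{n\to\infty}\nu_n^{-1}\log\Pp[Z_n\in O]\ge-\inf_OG,\qquad
\limsup_{n\to\infty}\nu_n^{-1}\log\Pp[Z_n\in A]\le-\inf_AG.
\]
A LDP for $(v_nZ_n)$ with $v_n\to\infty$ is called a moderate deviations principle (MDP).

Our first result is the pointwise LDP for general stepsizes. To describe it, take $h_n=h_1n^{-a}$ and $\gamma_n=\gamma_0/n$. If $\gamma_0\ge1-ad$, the speed is of the usual order $nh_n^d$. If $\rho=\gamma_0+ad<1$, then for $f(x)>0$ and $t>0$,
\begin{equation}\label{explicit}
\lim_{n\to\infty}\frac{\log\Pp[f_n(x)-f(x)\ge t]}{n^{\gamma_0/\rho}\log n}
=-\frac{ad\,\gamma_0}{\rho}\Big(\frac{\rho\,h_1^d\,t}{\gamma_0\operatorname{ess\,sup}K}\Big)^{1/\rho}.
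\end{equation}
This speed is smaller than $nh_n^d$ by a power of $n$. The stepsizes with $n\gamma_n\to1-ad$ all have the minimal asymptotic variance, but they show three different large deviations behaviours. We determine exactly which of them have the rate function of the Rosenblatt estimator.

Our second result is the pointwise MDP, at all scales between the standard deviation and $1$. The rate function is quadratic, or of the type (\ref{explicit}), or an infimal convolution of the two. In particular, the Gaussian MDP of Slaoui (2013a) needs an additional condition, which we identify.

Our last result gives the exact exponent for the supremum of the error over any set, bounded or not. The factor $\beta/(\beta+d)$ disappears, together with the moment assumption.

Above the transition we follow the Laplace transform method of the papers cited, and a limit of the shape (\ref{LambdaL}) below appears for regression in Slaoui (2013b). At and below the transition we use an idea that is classical for weighted sums of identically distributed bounded variables: the terms with the largest weights are pushed to their maximal value. See Montgomery-Smith (1990) for Rademacher sums and Iksanov and Wachtel (2023) for random Dirichlet series. In our setting the $k$th term is close to its maximum only with probability of order $h_k^d$. This produces the logarithm in (\ref{explicit}) and sets the location of the transition.

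\section{Assumptions and main results}

\begin{defi}
A positive sequence $(c_n)$ belongs to $\RV(\beta)$ if $c_{\lfloor sn\rfloor}/c_n\to s^\beta$ for every $s>0$.
\end{defi}
This class contains the class $\mathcal{GS}(\beta)$ used by Slaoui (2013a). The following assumptions are in force throughout.
\begin{description}
\item[(A1)] $K$ is bounded and integrable, and $\int_{\R^d}K=1$.
\item[(A2)] i) $(\gamma_n)\in\RV(-\alpha)$ and $(h_n)\in\RV(-a)$, with $0<ad<\alpha\le1$.\\
ii) $\xi=\lim(n\gamma_n)^{-1}$ exists in $[0,\infty[$.
\item[(A3)] $f$ is bounded, and $f_0$ is nonrandom and bounded.
\end{description}
Set
\[
N_n=h_n^d/\gamma_n,\qquad\theta=1-(\alpha-ad)\xi,\qquad
\kappa_+=\operatorname{ess\,sup}K>0,\qquad\kappa_-=\operatorname{ess\,sup}(-K)\ge0.
\]
Since $\xi>0$ forces $\alpha=1$, the number $\theta$ has the sign of $\lim n\gamma_n-(1-ad)$. When $\theta\le0$ we set $\rho=ad+1/\xi\in\,]0,1]$; thus $\rho=1$ exactly when $\theta=0$.

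Fix $n_0$ such that $\gamma_k<1$ for $k\ge n_0$. Unless otherwise stated, $k$ runs over $\{n_0,\ldots,n\}$. Put
\[
\Pi_n=\prod_{j=n_0}^n(1-\gamma_j),\qquad y_{n,k}=\frac{\Pi_n}{\Pi_k},\qquad w_{n,k}=y_{n,k}\gamma_kh_k^{-d}.
\]
Thus $w_{n,k}$ is the coefficient of $K((x-X_k)/h_k)$ in $f_n(x)$. The scale $(v_n)$ satisfies one of the following conditions.
\begin{description}
\item[(L)] $v_n\equiv1$.
\item[(M)] $v_n\to\infty$ and $v_n^2\sum_kw_{n,k}^2h_k^d\to0$.
\end{description}
Let $m_n$ be the smallest $m$ such that $v_n\sum_{k=n_0}^mw_{n,k}\ge1$. It exists for large $n$ by Lemma~\ref{lem:w}.

Two mechanisms compete to produce a deviation. The first involves the bulk of the sample, and is described by a speed $s_n$ and a function $\Lambda_F$, where $F>0$ stands for a value of the density. With $\varphi(t)=e^t-1-t$ and $\Phi(u)=\int_{\R^d}\varphi(uK(z))dz$, we set
\begin{align}
s_n&=N_n,&\Lambda_F(u)&=F\int_0^1y^{-\theta}\Phi(uy^\theta)\,dy&&\text{under (L)},\label{LambdaL}\\
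s_n&=\Big(v_n^2\sum_{k=m_n}^nw_{n,k}^2h_k^d\Big)^{-1},&\Lambda_F(u)&=\frac{Fu^2}{2}\int_{\R^d}K^2&&\text{under (M)}.\label{LambdaM}
\end{align}
The Legendre transform $\Lambda_F^*(t)=\sup_u\{ut-\Lambda_F(u)\}$ is denoted by $I_{\theta,F}$ under (L). Under (M) it equals $J_F(t)=t^2/(2F\int K^2)$. When $\theta>-1$, the second condition in (M) means $v_n^2/N_n\to0$, and under (M) we have $s_n\sim(1+\theta)N_n/v_n^2$ (Lemma~\ref{lem:w}).

The second mechanism involves a vanishing fraction of the sample. Its speed is
\begin{equation}\label{rn}
r_n=\begin{cases}
\infty&\text{if }\theta>0,\\[1mm]
\displaystyle\Big(\max_{m_n\le k\le n}\frac{v_n(w_{n,k}-w_{n,n})}{1+\log(1/y_{n,k})}\Big)^{-1}&\text{if }\theta=0,\\[4mm]
ad\,m_n\log m_n&\text{if }\theta<0,
\end{cases}
\end{equation}
with $1/0=\infty$. For $\theta\le0$ its rate function is
\[
D(t)=(t/\kappa_+)^{1/\rho}\quad(t\ge0),\qquad D(t)=(|t|/\kappa_-)^{1/\rho}\quad(t<0).
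\]
When $\tau=\lim r_n/s_n$ exists in $[0,\infty]$, we define
\begin{equation}\label{G}
\begin{array}{lll}
\nu_n=s_n,&G_F=\Lambda_F^*&\text{if }\tau=\infty,\\[1mm]
\nu_n=s_n,&G_F(t)=\inf_{z\in\R}\{\Lambda_F^*(t-z)+\tau D(z)\}\quad&\text{if }0<\tau<\infty,\\[1mm]
\nu_n=r_n,&G_F=D&\text{if }\tau=0.
\end{array}
\end{equation}
If the limit does not exist, the results and their proofs apply along every subsequence on which $r_n/s_n$ converges in $[0,\infty]$.

\subsection{Pointwise LDP}

In the pointwise statements, $f$ is continuous at $x$ and $F=f(x)>0$. In this subsection (L) holds.

\begin{theor}[Pointwise LDP for general stepsizes]\label{th:LDP}\leavevmode
\begin{enumerate}
\item If $\theta>0$, then $(f_n(x)-f(x))$ satisfies a LDP with speed $(N_n)$ and good rate function $I_{\theta,F}$.
\item If $\theta=0$ and $\tau$ exists, it satisfies a LDP with the speed and the good rate function given by (\ref{G}).
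\item If $\theta<0$, then $r_n=n^{1-ad/\rho+o(1)}$ and $\tau=0$, and it satisfies a LDP with speed $(r_n)$ and good rate function $D$.
\item If $K\ge0$, then for every $\theta$ and every $t\in\,]0,F[$,
\[
\lim_{n\to\infty}N_n^{-1}\log\Pp[f_n(x)-f(x)\le-t]=-I_{\theta,F}(-t).
\]
\end{enumerate}
\end{theor}

For $K\ge0$ and $\theta<0$, the two tails thus have different speeds. For $\theta=0$ and $0<\tau<\infty$, the rate function agrees with the Rosenblatt rate function $I_{0,F}$ near $0$, and is affine for $t\ge\Lambda_F'(\tau/\kappa_+)$.

\begin{rem}
Theorem 1 of Slaoui (2013a) corresponds to $\gamma_n=1/n$, for which $\theta=ad$. Theorem 2 there concerns the Deheuvels stepsize, for which $\theta=0$, $w_{n,k}=w_{n,n}$ and $r_n=\infty$. The speed that goes with $I_{0,F}$ in that case is $N_n\sim nh_n^d/(1-ad)$; the factor $1/(1-ad)$ is missing from the statement given there.
\end{rem}

\begin{coro}[Stepsizes with the best upper tail]\label{co:opt}
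Let $\Sigma_n=\sum_{k=1}^nh_k^d$. For every $t>0$,
\[
\liminf_{n\to\infty}\Sigma_n^{-1}\log\Pp[f_n(x)-f(x)\ge t]\ge-I_{0,F}(t),
\]
and the inequality is strict if $\theta\ne0$. The sequence on the left converges to $-I_{0,F}(t)$ for all $t>0$ if and only if $\theta=0$ and $r_n/N_n\to\infty$.
\end{coro}

All three cases of (\ref{G}) occur among the stepsizes that minimize the variance.

\begin{coro}[The critical window]\label{co:crit}
Let $h_n=h_1n^{-a}$, $q>0$, $\Delta=-\log(1-ad)$ and, for large $n$,
\[
n\gamma_n=1-ad-q\,\frac{\log\log n}{\log n}.
\]
If $q\Delta<1$, then $\tau=\infty$. If $q\Delta=1$, then $\tau=ad\sqrt{1-ad}$. If $q\Delta>1$, then $\tau=0$ and $r_n\sim ad\,e^{q\Delta^2/2}\,nh_n^d(\log n)^{1-q\Delta}$.
\end{coro}

\subsection{Pointwise MDP}

\begin{theor}[Pointwise MDP for general stepsizes]\label{th:MDP}
Let (M) hold, and set $Z_n=v_n(f_n(x)-\E f_n(x))$.
\begin{enumerate}
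\item If $\tau$ exists, $(Z_n)$ satisfies a LDP with the speed and the good rate function given by (\ref{G}). We have $\tau=\infty$ if $\theta>0$, and $\tau=0$ if $\theta<-1$.
\item $(Z_n)$ satisfies the Gaussian principle, that is, the LDP with speed $(s_n)$ and rate function $J_F$, if and only if $r_n/s_n\to\infty$.
\item If $K\ge0$ and $\theta>-1$, then $s_n^{-1}\log\Pp[Z_n\le-t]\to-J_F(t)$ for every $t>0$.
\end{enumerate}
The same holds for $v_n(f_n(x)-f(x))$ when $v_n(\E f_n(x)-f(x))\to0$.
\end{theor}

\begin{coro}[Stepsizes $\gamma_0/n$]\label{co:pow}
Let $h_n=h_1n^{-a}$ and $\gamma_n=\gamma_0/n$ with $0<\gamma_0<1-ad$. Then (\ref{explicit}) holds. If moreover $\gamma_0>(1-ad)/2$ and (M) holds, the Gaussian principle is valid if and only if
\[
v_n^{2\rho-1}\,(\log n)^{\rho}\,n^{-ad(1-\rho)}\to\infty .
\]
\end{coro}

\begin{rem}
Take $d=1$, $h_n=n^{-1/5}$, $\gamma_n=3/(5n)$, $v_n=n^{1/20}$, and let $K$ and $f$ be the standard Gaussian density. The assumptions of Theorem 3 of Slaoui (2013a) hold, and the bias is $O(n^{-2/5})=o(1/v_n)$. That theorem gives a speed of order $n^{7/10}$, whereas the speed is of order $n^{11/16}\log n$. The step that fails is the inequality $w_{n,k}\le w_{n,n}$, used in the proof of Lemma 2 there.
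\end{rem}

\subsection{Uniform LDP and MDP}

For the uniform results we add two assumptions.
\begin{description}
\item[(U1)] $K$ is H\"older continuous and $f$ is uniformly continuous.
\item[(U2)] $\tau$ exists and $\nu_n/\log n\to\infty$.
\end{description}
Under (L), the second half of (U2) is automatic, and so is the first when $\theta\neq0$. Set $\tilde G_F(\delta)=\min\{G_F(\delta),G_F(-\delta)\}$.

\begin{theor}[Uniform deviations on an arbitrary set]\label{th:U}
Let (U1) and (U2) hold, and let $U$ be any subset of $\R^d$ with $F=\sup_Uf>0$. Under (L) or (M), for every $\delta>0$,
\[
\lim_{n\to\infty}\nu_n^{-1}\log\Pp\Big[\sup_{x\in U}v_n|f_n(x)-\E f_n(x)|\ge\delta\Big]=-\tilde G_F(\delta).
\]
One may replace $\E f_n$ by $f$ when $v_n\sup_U|\E f_n-f|\to0$, which is always the case under (L).
\end{theor}

\paragraph{Comment.} We do not treat points where $f$ vanishes, nor stepsizes with $n\gamma_n\to0$. Under (M) with $K\ge0$, $\theta\le-1$ and $\tau=0$, Theorem~\ref{th:MDP} shows that the lower tail is superexponentially small at speed $r_n$, but does not give its exact order.

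\section{Proofs}

We use the notation $p_k=h_k^d$ and
\[
Y_k=K\Big(\frac{x-X_k}{h_k}\Big),\qquad
\mu_{n,k}=p_kw_{n,k}=y_{n,k}-y_{n,k-1},\qquad
V_{n,k}=N_nw_{n,k}=y_{n,k}\frac{N_n}{N_k},
\]
where $y_{n,n_0-1}=\Pi_n$. For $\eta\in\,]0,1[$ let $T_n^\eta=\{k:y_{n,k}\ge\eta\}$. The letter $C$ denotes constants that do not depend on $n$, $k$, $x$ or on the small parameters $\eta$, $\delta$. We speak of the \emph{regular case} when (L) holds, or when (M) holds and $\theta>-1$.

We need the following facts on a sequence $(c_n)\in\RV(\beta)$ (Bingham et al., 1987, Sections 1.5 and 1.9).
\begin{itemize}
\item As $m\to\infty$, $c_k/c_m\sim(k/m)^\beta$ uniformly for $k/m$ in compact subsets of $]0,\infty[$. Also $c_n=n^{\beta+o(1)}$.
\item (Potter) For $\eps>0$ and $n\ge k\ge k_\eps$, $|\log(c_n/c_k)-\beta\log(n/k)|\le\eps(1+\log(n/k))$.
\item (Karamata) $\sum_{k\le n}c_k\sim nc_n/(1+\beta)$ if $\beta>-1$, and $\sum_{k=n}^\infty c_k\sim nc_n/|1+\beta|$ if $\beta<-1$.
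\end{itemize}
We also use the G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6): if $\nu_n^{-1}\log\E e^{u\nu_nZ_n}$ converges on $\R$ to a finite differentiable function, then $(Z_n)$ satisfies a LDP with speed $(\nu_n)$, and the rate function is the Legendre transform of the limit.

\begin{lemma}[The weights]\label{lem:w}\leavevmode
\begin{enumerate}
\item For $\eps>0$ and $n\ge k\ge k_\eps$,
\begin{equation}\label{V}
|\log V_{n,k}-\theta\log y_{n,k}|\le\eps(1+\log(1/y_{n,k})).
\end{equation}
Moreover $V_{n,k}\le C_\eps y_{n,k}^{\theta-\eps}$ for all $k$, $\min T_n^\eta\to\infty$, and $V_{n,k}\sim y_{n,k}^\theta$ uniformly on $T_n^\eta$.
\item For $g$ continuous on $]0,1]$ and $\beta\in[0,1[$,
\[
\sum_{k\in T_n^\eta}\mu_{n,k}\,g(y_{n,k})\to\int_\eta^1g,\qquad
\sum_{k\notin T_n^\eta}\mu_{n,k}\,y_{n,k}^{-\beta}\le\frac{\eta^{1-\beta}}{1-\beta}.
\]
\item Under (L) or (M), $v_n\max_kw_{n,k}\to0$, $v_n^2\sum_kp_kw_{n,k}^2\to0$, $m_n\to\infty$ and $y_{n,m_n}\to0$. If $\theta>-1$, both $N_n\sum_kp_kw_{n,k}^2$ and $N_n\sum_{k\ge m_n}p_kw_{n,k}^2$ tend to $1/(1+\theta)$.
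\item If $\theta\le0$, then $(\Pi_n)\in\RV(-1/\xi)$ and $w_{n,k}=\Pi_nc_k$ with $(c_k)\in\RV(\rho-1)$. Moreover $m_n=o(n)$ and, for $s>0$,
\begin{equation}\label{kar}
v_nm_nw_{n,m_n}\to\rho,\qquad v_n\sum_{k\le sm_n}w_{n,k}\to s^\rho.
\end{equation}
\end{enumerate}
\end{lemma}

In particular $r_n$ and $s_n$ tend to infinity. For a set $A$ of indices put
\[
S_n(A)=v_n\sum_{k\in A}w_{n,k}(Y_k-\E Y_k),\qquad\text{and let}\qquad\Psi_n(x)=\sum_kw_{n,k}(Y_k-\E Y_k).
\]
Since $\E Y_k^2\le Cp_k$, Lemma~\ref{lem:w} and Chebyshev's inequality show that
\begin{equation}\label{cheb}
S_n(A_n)\to0\text{ in probability, for any nonrandom sets }A_n.
\end{equation}
The theorems will be deduced from the next two propositions.

\begin{prop}[Pointwise LDP and MDP for $(\Psi_n)$]\label{pr:point}
Let $f$ be continuous at $x$, with $F=f(x)>0$.
\begin{enumerate}
\item If $\tau$ exists, $(v_n\Psi_n(x))$ satisfies a LDP with speed $(\nu_n)$ and good rate function $G_F$.
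\item In the regular case, whatever the behaviour of $r_n/s_n$, the lower bound for open sets holds with speed $(s_n)$ and function $\Lambda_F^*$. If in addition $K\ge0$, then for $t>0$,
\[
\limsup_{n\to\infty}s_n^{-1}\log\Pp[v_n\Psi_n(x)\le-t]\le-\Lambda_F^*(-t).
\]
\end{enumerate}
\end{prop}

\begin{prop}[Uniform LDP and MDP for $(\Psi_n)$]\label{pr:unif}
Under the assumptions of Theorem~\ref{th:U}, $\tilde G_F$ is finite and continuous on $]0,\infty[$, and for $\delta>0$,
\[
\lim_{n\to\infty}\nu_n^{-1}\log\Pp\Big[\sup_Uv_n|\Psi_n|\ge\delta\Big]=-\tilde G_F(\delta).
\]
\end{prop}

Suppose that $\tau$ exists, and set $\sigma=\lim\nu_n/s_n\in\{0,1\}$ and $\chi=\lim\nu_n/r_n\in[0,\infty[$. Under (L) with $\theta<0$, (\ref{kar}) gives $m_n=n^{1/(\xi\rho)+o(1)}$, so that
\begin{equation}\label{sub}
r_n=n^{1-ad/\rho+o(1)}=o(N_n)
\end{equation}
and $\sigma=0$. In all other cases $\Lambda_F$ is finite on $\R$. Thus $G_F$ is a convex good rate function vanishing at $0$, since these properties are preserved by infimal convolution. Its Legendre transform is
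\begin{equation}\label{Gstar}
G_F^*(u)=\sigma\Lambda_F(u)+\chi^{-1}D^*(\chi u),
\end{equation}
where the first term is omitted if $\sigma=0$ and the second if $\chi=0$. We write $\kappa$ for $\kappa_+$ or $\kappa_-$ according to the sign of the variable under consideration. Then
\[
D^*(u)=\sup_{s\ge0}\{\kappa|u|s^\rho-s\}.
\]
For $\rho<1$ this is a constant multiple of $(\kappa|u|)^{1/(1-\rho)}$. For $\rho=1$ it is $0$ if $\kappa|u|\le1$, and $\infty$ otherwise.

The upper bounds rest on an estimate of
\[
\Lambda_{n,x}(u)=\nu_n^{-1}\log\E\exp(u\nu_nv_n\Psi_n(x)).
\]
Let $U_n=\{x\}$ in the setting of Proposition~\ref{pr:point}, and let $U_n$ be the open $1/n$-neighbourhood of $U$ in that of Proposition~\ref{pr:unif}. In both settings $\sup_{U_n}f\to F$.

\begin{lemma}[Upper bound for $\Lambda_{n,x}$]\label{lem:Lambda}
For $u$ in the interior of $\{G_F^*<\infty\}$,
\[
\limsup_{n\to\infty}\sup_{x\in U_n}\Lambda_{n,x}(u)\le G_F^*(u).
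\]
\end{lemma}

Sections \ref{s:w} to \ref{s:unif} contain the proofs of these four statements. The theorems and corollaries are derived in Sections \ref{s:th} and \ref{s:co}.

\subsection{Proof of Lemma \ref{lem:w}}\label{s:w}

We have $\log(n/k)=-\sum_{j=k+1}^n\log(1-1/j)$ and $\log(1/y_{n,k})=-\sum_{j=k+1}^n\log(1-\gamma_j)$. The ratio of the $j$th terms tends to $\xi$. Hence, for $n\ge k$ and $k$ large,
\begin{equation}\label{ny}
|\log(n/k)-\xi\log(1/y_{n,k})|\le\eps\log(1/y_{n,k}).
\end{equation}
Together with Potter's bound for $(N_n)\in\RV(\alpha-ad)$, this gives (\ref{V}). For $k<k_\eps$, the ratios $V_{n,k}/V_{n,k_\eps}$ and $y_{n,k}/y_{n,k_\eps}$ do not depend on $n$, so $V_{n,k}\le C_\eps y_{n,k}^{\theta-\eps}$ for all $k$. As $\sum\gamma_n=\infty$, we have $\Pi_n\to0$, so $\min T_n^\eta\to\infty$. Part 1 follows.

The points $y_{n,k}$ subdivide $[\Pi_n,1]$ into intervals of lengths $\mu_{n,k}=\gamma_ky_{n,k}$, which tend to $0$ uniformly. Part 2 follows from the convergence of Riemann sums and the monotonicity of $y^{-\beta}$.

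If $\theta\le0$, then $\xi>0$ and (\ref{ny}) shows that $(\Pi_n)\in\RV(-1/\xi)$. So $c_k=\gamma_k/(p_k\Pi_k)$ defines a sequence of $\RV(\rho-1)$.

We turn to Part 3. If $\theta>-1$, Parts 1 and 2 give
\begin{equation}\label{var}
N_n\sum_kp_kw_{n,k}^2=\sum_k\mu_{n,k}V_{n,k}\to\int_0^1y^\theta dy=\frac1{1+\theta}.
\end{equation}
Under (L), $w_{n,k}=y_{n,k}/N_k\to0$ uniformly in $k$, and $\sum_kp_kw_{n,k}^2\le\max_kw_{n,k}$. Under (M) with $\theta>-1$, (\ref{var}) gives $v_n^2/N_n\to0$, and
\[
(v_nw_{n,k})^2=\frac{v_n^2}{N_n}\,\frac{V_{n,k}\,y_{n,k}}{N_k}\le C\frac{v_n^2}{N_n}.
\]
Under (M) with $\theta\le-1$, the sequence $(c_k)$ is bounded, so $v_nw_{n,k}\le Cv_nw_{n,n_0}\to0$. In all cases $v_n\max_kw_{n,k}\to0$.

The sum of the $w_{n,k}=\mu_{n,k}/p_k$ over $T_n^{\eta/2}\setminus T_n^\eta$ tends to infinity for every $\eta$. Hence $m_n$ exists and $y_{n,m_n}\to0$. By Parts 1 and 2, the indices $k<m_n$ are therefore negligible in (\ref{var}). Finally, $v_n\max_kw_{n,k}\to0$ implies $m_n\to\infty$ and $v_n\sum_{k\le m_n}w_{n,k}\to1$. When $\theta\le0$, (\ref{ny}) gives $m_n=o(n)$, and Karamata's theorem gives (\ref{kar}).\qed

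\subsection{Proof of Lemma \ref{lem:Lambda}}\label{s:Lambda}

Set $L_k(\lambda)=\log\E e^{\lambda(Y_k-\E Y_k)}\ge0$ and $\lambda_k=u\nu_nv_nw_{n,k}$, so that $\Lambda_{n,x}(u)=\nu_n^{-1}\sum_kL_k(\lambda_k)$. We start with a single observation.

\begin{lemma}\label{lem:one}
For all $k$, $x$ and $\lambda$,
\begin{align}
L_k(\lambda)&\le\E\varphi(\lambda Y_k)\le Cp_k\min(|\lambda|,\lambda^2)\,e^{\kappa|\lambda|},\label{La}\\
L_k(\lambda)&\le C|\lambda|,\label{Lb}\\
L_k(\lambda)&\le(\kappa|\lambda|+\log p_k)^++C+Cp_k|\lambda|.\label{Lc}
\end{align}
If $f$ is continuous at $x$, then as $k\to\infty$, uniformly for $\lambda$ in bounded sets,
\begin{equation}\label{Ld}
L_k(\lambda)=p_k\Phi(\lambda)\,(f(x)+o(1)).
\end{equation}
This is also uniform in $x$ if $f$ is uniformly continuous.
\end{lemma}

\begin{proof}
Almost surely $-\kappa_-\le Y_k\le\kappa_+$, which gives (\ref{Lb}). Also $\E|Y_k|+\E Y_k^2\le Cp_k$, and
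\begin{equation}\label{Lid}
L_k(\lambda)=\log\big(1+\lambda\E Y_k+\E\varphi(\lambda Y_k)\big)-\lambda\E Y_k.
\end{equation}
So (\ref{La}) follows from $\log(1+t)\le t$ and $\varphi(t)\le\min(|t|,t^2)e^{t^+}$. If $\kappa=0$, (\ref{Lc}) follows from (\ref{La}). If $\kappa>0$, convexity gives $e^{\lambda Y_k}\le1+|Y_k|e^{\kappa|\lambda|}/\kappa$. Hence $L_k(\lambda)\le\log(1+Cp_ke^{\kappa|\lambda|})+Cp_k|\lambda|$, which implies (\ref{Lc}).

For bounded $\lambda$, (\ref{Lid}) gives
\[
L_k(\lambda)=p_k\int\varphi(\lambda K(z))f(x-h_kz)dz+O(p_k^2\lambda^2),
\]
and $\varphi(\lambda K(z))$ lies between two positive multiples of $\lambda^2K^2(z)$. By dominated convergence, $\int K^2(z)|f(x-h_kz)-f(x)|dz\to0$, uniformly in $x$ if $f$ is uniformly continuous. This proves (\ref{Ld}).
\end{proof}

The next lemma isolates the first observations below the transition.

\begin{lemma}\label{lem:head}
Let $\theta<0$, $\ell_n=ad\log m_n$ and $H_n=\{k:k\le m_n\ell_n^{2/(1-\rho)}\}$. Then
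\begin{equation}\label{Ha}
r_nv_n\max_{k\notin H_n}w_{n,k}\to0,\qquad r_nv_n^2\sum_{k\in H_n,\,k\ge m_n}p_kw_{n,k}^2\to0.
\end{equation}
For every $u$, with the right-hand side read as $0$ if $\chi=0$,
\begin{equation}\label{Hb}
\limsup_{n\to\infty}\ \sup_x\ \nu_n^{-1}\sum_{k\in H_n}L_k(\lambda_k)\le\chi^{-1}D^*(\chi u).
\end{equation}
\end{lemma}

\begin{proof}
Write $m=m_n$ and $\ell=\ell_n$, so that $r_n=m\ell$. By (\ref{kar}), uniformly in $k$,
\begin{equation}\label{rw}
r_nv_nw_{n,k}=(\rho+o(1))\,\ell\,c_k/c_m.
\end{equation}
By Potter's bound, $c_k/c_m\le2(k/m)^{-2(1-\rho)/3}$ for $k\ge m$ and $n$ large. So (\ref{rw}) is $O(\ell^{-1/3})$ outside $H_n$. For fixed $\delta>0$ we have $\log p_k=-(1+o(1))\ell$, uniformly for $k\in H_n$ with $k>\delta m$. The second expression in (\ref{Ha}) is therefore at most $C\ell^{1+2/(1-\rho)}e^{-\ell/2}$. This proves (\ref{Ha}).

We first prove (\ref{Hb}) with $r_n$ in place of $\nu_n$ and $\chi=1$. Choose $R>1$ such that $\kappa|\lambda_k|\le\ell/2$ for $k>Rm$ and $n$ large, and split $H_n$ into three parts.
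\begin{itemize}
\item By (\ref{Lb}) and (\ref{kar}), the indices $k\le\delta m$ contribute at most $C\delta^\rho+o(1)$.
\item For $\delta m<k\le Rm$, (\ref{Lc}) and (\ref{rw}) give $L_k(\lambda_k)\le\ell\,[(\kappa|u|\rho(k/m)^{\rho-1}-1)^++o(1)]$ uniformly. In the limit, these indices contribute at most
\[
\int_0^\infty(\kappa|u|\rho s^{\rho-1}-1)^+ds=D^*(u).
\]
\item For $k\in H_n$ with $k>Rm$, (\ref{La}) gives $L_k(\lambda_k)\le e^{-\ell/3}$ for large $n$. These indices contribute at most $\ell^{2/(1-\rho)}e^{-\ell/3}\to0$.
\end{itemize}
Letting $\delta\to0$ proves this case. In general, $L_k$ is convex and vanishes at $0$, so $\nu\mapsto\nu^{-1}L_k(\nu\lambda)$ is nondecreasing. For any $\chi'>\chi$ we may thus replace $\nu_n$ by $\chi'r_n$, which gives the bound $D^*(\chi'u)/\chi'$. Let $\chi'\downarrow\chi$.
\end{proof}

We now prove Lemma~\ref{lem:Lambda}. All the estimates below are uniform in $x\in U_n$.

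\paragraph{The regular case.} Here $s_nv_n^2/N_n$ has a positive finite limit, so $|\lambda_k|\le C(\nu_n/s_n)V_{n,k}/v_n$. Set
\[
\Lambda_F^\eta(u)=F\int_\eta^1y^{-\theta}\Phi(uy^\theta)dy\ \text{ under (L)},\qquad
\Lambda_F^\eta(u)=(1-\eta^{1+\theta})\Lambda_F(u)\ \text{ under (M)}.
\]
These functions are finite and differentiable, and increase to $\Lambda_F$ as $\eta\downarrow0$. We claim that
\begin{equation}\label{late}
\nu_n^{-1}\sum_{k\in T_n^\eta}L_k(\lambda_k)=\sigma\Lambda^\eta_{f(x)}(u)+o(1).
\end{equation}
Under (L) with $\nu_n=s_n$, we have $\lambda_k=uV_{n,k}$ and $p_k/\nu_n=\mu_{n,k}/V_{n,k}$, and (\ref{late}) follows from (\ref{Ld}) and Lemma~\ref{lem:w}. Otherwise $\lambda_k\to0$ uniformly on $T_n^\eta$, so $\Phi(\lambda_k)\sim\frac12\lambda_k^2\int K^2$. Then (\ref{late}) follows in the same way from the second of the identities
\[
\frac{p_k|\lambda_k|}{\nu_n}=|u|v_n\mu_{n,k},\qquad\frac{p_k\lambda_k^2}{\nu_n}=u^2\,\frac{\nu_nv_n^2}{N_n}\,\mu_{n,k}V_{n,k}.
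\]
Inserting into (\ref{La}) the first identity under (L), and the second under (M), we get for all $k$
\begin{equation}\label{early}
\nu_n^{-1}L_k(\lambda_k)\le C\mu_{n,k}\,y_{n,k}^{-\beta}\,e^{\kappa|\lambda_k|}.
\end{equation}
Here $\beta=0$ under (L), and $\beta$ is any number in $]\max(0,-\theta),1[$ under (M). Note that (\ref{late}) and (\ref{early}) hold with $\nu_n=s_n$ and $\sigma=1$ whatever the behaviour of $r_n$.

It remains to bound the contribution of the indices outside $T_n^\eta$.

If $\theta>0$, the $V_{n,k}$ are bounded, hence so are the $\lambda_k$. By (\ref{early}) and Lemma~\ref{lem:w}, the contribution is at most $C\eta^{1-\beta}$.

If $\theta<0$, the $\lambda_k$ are bounded outside $H_n$, by (\ref{Ha}) and $\nu_n=O(r_n)$. By (\ref{early}) and (\ref{Hb}), the contribution is at most $C\eta^{1-\beta}+\chi^{-1}D^*(\chi u)+o(1)$.

If $\theta=0$, the assumption on $u$ means that $\kappa|u|\chi<1$. Choose $\zeta\in\,]\kappa|u|\chi,1[$ and $\beta<1-\zeta$. By (\ref{rn}), for $k\ge m_n$,
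\[
\nu_nv_nw_{n,k}\le\frac{\nu_nv_n}{N_n}+\frac{\nu_n}{r_n}\big(1+\log(1/y_{n,k})\big),
\]
and $\nu_nv_n/N_n$ is bounded. For $\delta m_n<k<m_n$ we have $w_{n,k}\sim w_{n,m_n}$ uniformly, and $y_{n,k}\le y_{n,m_n}$. Hence $e^{\kappa|\lambda_k|}\le Cy_{n,k}^{-\zeta}$ for all $k>\delta m_n$ and $n$ large. We apply (\ref{early}) to these indices, and (\ref{Lb}) and (\ref{kar}) to the others. The contribution is at most $C\eta^{1-\beta-\zeta}+C\delta+o(1)$.

In each case, letting $\eta$ and $\delta$ tend to $0$ gives the bound (\ref{Gstar}).

\paragraph{The case (M) with $\theta\le-1$.} By (\ref{Ha}), $\lambda_k\to0$ uniformly outside $H_n$. By (\ref{LambdaM}) and (\ref{Ha}), $\nu_nv_n^2\sum_{k\notin H_n}p_kw_{n,k}^2\to\sigma$. So (\ref{Ld}) gives
\begin{equation}\label{late2}
\nu_n^{-1}\sum_{k\notin H_n}L_k(\lambda_k)=\sigma\Lambda_{f(x)}(u)+o(1).
\end{equation}
Adding (\ref{Hb}) completes the proof.\qed

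\subsection{Proof of Proposition \ref{pr:point}}\label{s:point}

When $\theta=0$ the function $G_F^*$ need not be steep, so the G\"artner--Ellis theorem does not give the lower bound. We bound each of the two mechanisms separately.

\begin{lemma}\label{lem:block}
Assume that $\tau<\infty$ (so that $\theta\le0$) and $D(t)<\infty$. There are nonrandom sets $A_n$, with $\max_{k\in A_n}y_{n,k}\to0$ and with $A_n\subset H_n$ if $\theta<0$, such that for every $\eps>0$,
\[
\liminf_{n\to\infty}r_n^{-1}\log\Pp[\,|S_n(A_n)-t|<\eps\,]\ge-D(t).
\]
\end{lemma}

\begin{proof}
For $t=0$ take $A_n=\emptyset$. We treat $t>0$; for $t<0$ replace $Y_k$ by $-Y_k$. Fix $0<\delta<\min(1,\eps/(2t))$ and set $E_k=\{Y_k\ge(1-\delta)\kappa\}$. The set $\{K\ge(1-\delta)\kappa\}$ has positive and finite Lebesgue measure. As $f(x)>0$, dominated convergence shows that $\Pp[E_k]/p_k$ has a positive finite limit.

\emph{First case: $\theta<0$.} Take $A_n=\{k:\sqrt{m_n}<k\le D(t)m_n\}$. It has the required properties because $m_n=o(n)$. By (\ref{kar}), $v_n\sum_{A_n}w_{n,k}\to t/\kappa$, and $\max_{A_n}|\E Y_k|\to0$. So for large $n$, $|S_n(A_n)-t|<\eps$ on $\bigcap_{A_n}E_k$. Since $\log\Pp[E_k]\sim-ad\log k$, this event has probability at least $\exp(-(1+o(1))D(t)r_n)$.

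\emph{Second case: $\theta=0$.} Let $j=j_n\ge m_n$ achieve the maximum in (\ref{rn}), and write $y=y_{n,j}$. Since $\tau<\infty$ and $s_n\sim N_n/v_n^2$, the quantity
\[
\frac{V_{n,j}-1}{v_n(1+\log(1/y))}=\frac{N_n}{v_n^2r_n}
\]
is bounded below by a positive constant for large $n$. If $y$ stayed away from $0$ along a subsequence, Lemma~\ref{lem:w} would give $V_{n,j}\to1$ there, which is impossible. So $y\to0$, hence $j=o(n)$ and $V_{n,j}/v_n\to\infty$. By (\ref{V}), $\log V_{n,j}=o(\log(1/y))$. Consequently
\begin{equation}\label{crit}
\log(v_ny)\sim\log y\to-\infty,\qquad r_n\sim\frac{\log(1/y)}{v_nw_{n,j}}.
\end{equation}
Let $M=\lceil t/(\kappa v_nw_{n,j})\rceil$, which tends to infinity. By Karamata's theorem, $v_njw_{n,j}\sim v_n\sum_{k\le j}w_{n,k}\ge1$. So $M\le Rj$ for large $n$, where $R$ is a fixed integer larger than $t/\kappa$. Take $A_n=\{k:j<k\le(R+1)j\}$. Then $\max_{A_n}y_{n,k}\to0$ and, uniformly on $A_n$, $w_{n,k}\sim w_{n,j}$ and $p_k\asymp p_j$. Moreover
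\begin{equation}\label{mean}
jp_j/M\asymp v_njp_jw_{n,j}=v_nj\gamma_jy\asymp v_ny\to0.
\end{equation}

For $Q\subset A_n$ with $|Q|=M$, let $\Omega_Q$ be the event that $E_k$ occurs for all $k\in Q$ and for no $k\in A_n\setminus Q$. These events are disjoint, and there are $\binom{Rj}{M}\ge(j/M)^M$ of them. For some $c>0$, each has probability at least $(cp_j)^Me^{-jp_j/c}$.

On $\Omega_Q$, the sum $v_n\sum_Qw_{n,k}Y_k$ lies in $[(1-\delta)t-o(1),\,t+o(1)]$. The centering term of $S_n(A_n)$ is $O(v_njp_jw_{n,j})=o(1)$. So is the conditional expectation of $v_n\sum_{A_n\setminus Q}w_{n,k}|Y_k|$ given $\Omega_Q$. These estimates are uniform in $Q$. By Markov's inequality, for large $n$ the event $\{|S_n(A_n)-t|<\eps\}$ has conditional probability at least $1/2$ given any $\Omega_Q$. Using (\ref{crit}) and (\ref{mean}), we obtain
\begin{align*}
\log\Pp[\,|S_n(A_n)-t|<\eps\,]&\ge M\log(cjp_j/M)-jp_j/c-\log2\\
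&=-(1+o(1))M\log(1/y)=-(1+o(1))D(t)r_n.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:bulk}
Let $A_n$ be nonrandom, possibly empty, sets of indices. In the regular case assume that $\max_{A_n}y_{n,k}\to0$. Otherwise assume that $\tau>0$ and $A_n\subset H_n$. Then, for every open set $O$,
\[
\liminf_{n\to\infty}s_n^{-1}\log\Pp[S_n(A_n^c)\in O]\ge-\inf_O\Lambda_F^*.
\]
\end{lemma}

\begin{proof}
In the regular case, $T_n^\eta\subset A_n^c$ for large $n$. By (\ref{late}) with $\nu_n=s_n$ and the G\"artner--Ellis theorem, $(S_n(T_n^\eta))$ satisfies a LDP with speed $(s_n)$ and rate function $(\Lambda_F^\eta)^*$. The remainder $S_n(A_n^c\setminus T_n^\eta)$ is independent of it and tends to $0$ in probability by (\ref{cheb}). So the lower bound holds with $(\Lambda_F^\eta)^*$ for every $\eta$, hence with $g=\inf_\eta(\Lambda_F^\eta)^*$. The function $g\ge0$ is convex, being a decreasing limit of convex functions, and $g^*=\sup_\eta\Lambda_F^\eta=\Lambda_F$. Therefore $\Lambda_F^*$ is the lower semicontinuous envelope of $g$, and both have the same infimum on an open set.

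In the other case, (\ref{late2}) and the G\"artner--Ellis theorem apply to $S_n(H_n^c)$, and (\ref{cheb}) applies to the independent remainder $S_n(H_n\setminus A_n)$.
\end{proof}

\paragraph{Proof of Part 1.} Let $t>0$. Chernoff's inequality and Lemma~\ref{lem:Lambda} give
\[
\limsup_{n\to\infty}\nu_n^{-1}\log\Pp[v_n\Psi_n(x)\ge t]\le-\sup_u\{ut-G_F^*(u)\},
\]
where $u\ge0$ ranges over the interior of $\{G_F^*<\infty\}$. The function $G_F^*$ is convex, nonnegative, zero at $0$ and finite near $0$, so this supremum equals the supremum over $\R$, which is $G_F(t)$. The lower tail is bounded in the same way. Since $G_F$ is monotone on each side of $0$, the upper bound for closed sets follows.

For the lower bound, if $\tau=\infty$ apply Lemma~\ref{lem:bulk} with $A_n=\emptyset$. If $\tau<\infty$, fix $z$ with $D(z)<\infty$ and take the sets $A_n$ that Lemma~\ref{lem:block} associates with $z$. Then $v_n\Psi_n(x)$ is the sum of the independent variables $S_n(A_n)$ and $S_n(A_n^c)$. If $\tau=0$, Lemma~\ref{lem:block} and (\ref{cheb}) give the lower bound $-D(z)$ for every neighbourhood of $z$. If $0<\tau<\infty$, Lemmas \ref{lem:block} and \ref{lem:bulk} give the lower bound $-\Lambda_F^*(t-z)-\tau D(z)$ for every neighbourhood of $t$, and we optimize over $z$.

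\paragraph{Proof of Part 2.} The lower bound is Lemma~\ref{lem:bulk} with $A_n=\emptyset$. If $K\ge0$ and $u<0$, then $\kappa=0$. So (\ref{late}) and (\ref{early}) with $\nu_n=s_n$ give $\limsup s_n^{-1}\log\E e^{us_nv_n\Psi_n(x)}\le\Lambda_F(u)$. Chernoff's inequality concludes the proof.\qed

\subsection{Proof of Proposition \ref{pr:unif}}\label{s:unif}

If $\kappa>0$, then $G_F^*(u)/|u|\to\infty$ as $|u|\to\infty$ on the corresponding half-line, so $G_F$ is finite on that half-line. If $\kappa_-=0$, then $G_F^*(u)\ge G_F^*(-u)$ for $u\ge0$, so $\tilde G_F=G_F$ on $]0,\infty[$. In both cases $\tilde G_F$ is finite and continuous there.

A uniformly continuous density tends to $0$ at infinity, so $f(x_0)=F$ for some $x_0\in\overline U$. As $\Psi_n$ is continuous, $\sup_U|\Psi_n|\ge|\Psi_n(x_0)|$. The lower bound thus follows from Proposition~\ref{pr:point}.

For the upper bound we control the supremum by an integral, in the spirit of Garsia et al.\ (1970). We integrate $\varphi$ rather than the exponential, which makes the integral converge on the whole space. Let $\iota$ be the H\"older exponent of $K$. For large $n$ we have $v_nw_{n,k}\le1$ and $h_k^{-1}\le Cn$, so
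\[
v_n|\Psi_n(x)-\Psi_n(x')|\le Cn^{1+\iota}\|x-x'\|^\iota.
\]
Let $\delta'\in\,]0,\delta[$ and $\varrho_n=n^{-1-2/\iota}$. For large $n$, if $\sup_Uv_n\Psi_n\ge\delta$, then $v_n\Psi_n\ge\delta'$ on a ball of radius $\varrho_n$ contained in $U_n$. Take $u>0$ in the interior of $\{G_F^*<\infty\}$. The function $\varphi$ is nonnegative and increases on $[0,\infty[$, and $\Psi_n(x)$ is centered. Hence
\begin{align*}
\varrho_n^d\,\varphi(u\nu_n\delta')\,\Pp\Big[\sup_Uv_n\Psi_n\ge\delta\Big]
&\le C\int_{U_n}\E\varphi(u\nu_nv_n\Psi_n(x))\,dx=C\int_{U_n}\big(e^{\nu_n\Lambda_{n,x}(u)}-1\big)dx\\
&\le C\exp\Big(\nu_n\sup_{x\in U_n}\Lambda_{n,x}(u)\Big)\int_{\R^d}\nu_n\Lambda_{n,x}(u)\,dx,
\end{align*}
where we used $e^t-1\le te^t$. By (\ref{La}), Fubini's theorem and $\int f=1$,
\[
\int_{\R^d}\nu_n\Lambda_{n,x}(u)\,dx\le\sum_kp_k\Phi(\lambda_k)\le Cn\exp\big(C\max_k|\lambda_k|\big).
\]
By Lemma~\ref{lem:w}, $\max_k|\lambda_k|=o(\nu_n)$. By (U2), $n$ and $\varrho_n^{-d}$ are $e^{o(\nu_n)}$. Lemma~\ref{lem:Lambda} now gives
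\[
\limsup_{n\to\infty}\nu_n^{-1}\log\Pp\Big[\sup_Uv_n\Psi_n\ge\delta\Big]\le-u\delta'+G_F^*(u).
\]
Letting $\delta'\uparrow\delta$ and optimizing over $u$ yields the bound $-G_F(\delta)$. The same argument with $u<0$ yields $-G_F(-\delta)$ for the event $\{\inf_Uv_n\Psi_n\le-\delta\}$.\qed

\subsection{Proofs of Theorems \ref{th:LDP}, \ref{th:MDP} and \ref{th:U}}\label{s:th}

By (\ref{algo}), $f_n(x)=\Pi_nf_{n_0-1}(x)+\sum_kw_{n,k}Y_k$, and $|f_{n_0-1}|$ is bounded by a nonrandom constant. Since $\sum_k\mu_{n,k}=1-\Pi_n$,
\begin{gather*}
|f_n(x)-\E f_n(x)-\Psi_n(x)|\le C\Pi_n,\\
|\E f_n(x)-f(x)|\le C\Pi_n+\sum_k\mu_{n,k}\int|K(z)|\,|f(x-h_kz)-f(x)|\,dz.
\end{gather*}
By Lemma~\ref{lem:w}, $v_n\Pi_n\le Cv_nw_{n,n_0}\to0$. The second bound tends to $0$ if $f$ is continuous at $x$, and does so uniformly in $x$ if $f$ is uniformly continuous. So the variables in the theorems differ from $v_n\Psi_n$ by at most a nonrandom quantity tending to $0$. This affects neither a LDP, nor a tail exponent that is continuous in the threshold.

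Parts 1 to 3 of Theorem~\ref{th:LDP} now follow from Proposition~\ref{pr:point} and (\ref{sub}). If $K\ge0$, monotone convergence gives $\Lambda_F(u)/|u|\to F$ as $u\to-\infty$ under (L). So $I_{\theta,F}$ is finite and continuous on $]-F,0[$, and Part 4 follows from Part 2 of Proposition~\ref{pr:point}.

The LDP in Part 1 of Theorem~\ref{th:MDP}, and Part 3, follow in the same way. If $\theta<-1$, the sequence $(p_kc_k^2)$ has index $2/\xi+ad-2<-1$. Karamata's theorem and (\ref{kar}) then give $r_n/s_n\le Cp_{m_n}\log m_n\to0$. In Part 2, only the necessity remains to be proved. Suppose that $r_n/s_n\to\tau<\infty$ along a subsequence. If $\tau=0$, then $s_n^{-1}\log\Pp[Z_n\ge1]\to0$ along it. If $\tau>0$, the LDP holds along it with speed $(s_n)$ and rate function $G_F$, and $G_F\ne J_F$ by (\ref{Gstar}). As rate functions are unique, the Gaussian principle fails in both cases.

Theorem~\ref{th:U} follows from Proposition~\ref{pr:unif}. We finally check that $\nu_n/\log n\to\infty$ under (L). This is clear for $N_n$, and follows from (\ref{sub}) for $r_n$ when $\theta<0$. When $\theta=0$, it follows from $1/r_n\le\max_kV_{n,k}/N_n\le C_\eps\Pi_n^{-\eps}/N_n$ with $\eps$ small.\qed

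\subsection{Proofs of the corollaries}\label{s:co}

\paragraph{Proof of Corollary \ref{co:opt}.} By Karamata's theorem, $N_n/\Sigma_n\to(1-ad)\xi=1-\theta$. If $\theta<0$ or $\theta=1$, Theorem~\ref{th:LDP} shows that the limit under study is $0$, whereas $I_{0,F}(t)>0$.

If $0<\theta<1$, the limit is $-(1-\theta)I_{\theta,F}(t)$. We have $I_{\theta,F}(t)=ut-\Lambda_F(u)$ for some $u>0$. Jensen's inequality for the strictly convex function $\Phi$ and the probability measure $(1-\theta)y^{-\theta}dy$ gives $(1-\theta)\Lambda_F(u)>F\Phi((1-\theta)u)$. Hence
\[
(1-\theta)I_{\theta,F}(t)<(1-\theta)ut-F\Phi((1-\theta)u)\le I_{0,F}(t).
\]

If $\theta=0$, the inequality follows from Part 2 of Proposition~\ref{pr:point}, and Theorem~\ref{th:LDP} gives the convergence when $\tau=\infty$. If $r_n/N_n\to\tau<\infty$ along a subsequence, the limit along it is at least $-\tau t/\kappa_+$. This exceeds $-I_{0,F}(t)$ for large $t$, because $\Phi$ is finite on $\R$ and so $I_{0,F}(t)/t\to\infty$.\qed

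\paragraph{Proof of Corollary \ref{co:crit}.} Summing $\log(1-\gamma_j)$ gives, for some positive constants $C_1$ and $C_2$,
\[
\Pi_n\sim C_1n^{-(1-ad)}e^{q(\log\log n)^2/2},\qquad c_n\sim C_2e^{-q(\log\log n)^2/2}.
\]
By (\ref{kar}), $\log m_n=(1-ad)\log n+O((\log\log n)^2)$. For $m_n\le k\le n$ set $z=\log\log n-\log\log k$. Its largest value, reached at $k=m_n$, is $z_n=\Delta+O((\log\log n)^2/\log n)$. Uniformly in these $k$,
\[
V_{n,k}=\frac{c_k}{c_n}\sim(\log n)^{qz}e^{-qz^2/2},\qquad
\log(1/y_{n,k})=(1+o(1))(1-ad)(1-e^{-z})\log n.
\]
Now $N_n/r_n$ is the maximum of $(V_{n,k}-1)/(1+\log(1/y_{n,k}))$. Fix $0<z_0<\min(\Delta,1/q)$. For $z\le z_0$ we have $V_{n,k}-1\le o(1)+2qz(\log n)^{qz_0}\log\log n$, so the ratio is at most $o(1)$. For $z\ge z_0$, the ratio is uniformly equivalent to
\[
\frac{e^{-qz^2/2}}{(1-ad)(1-e^{-z})}\,(\log n)^{qz-1},
\]
which increases on $[z_0,z_n]$ for large $n$. Since $1-e^{-\Delta}=ad$,
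\[
\frac{N_n}{r_n}=(1+o(1))\,\frac{e^{-q\Delta^2/2}}{ad(1-ad)}\,(\log n)^{q\Delta-1}+o(1).
\]
The three cases follow, because $e^{-\Delta/2}=\sqrt{1-ad}$ and $(1-ad)N_n\sim nh_n^d$.\qed

\paragraph{Proof of Corollary \ref{co:pow}.} Here $\Pi_n\sim C_1n^{-\gamma_0}$, so (\ref{kar}) gives
\[
m_n\sim\Big(\frac{\rho\,h_1^d\,n^{\gamma_0}}{\gamma_0v_n}\Big)^{1/\rho}.
\]
With $v_n\equiv1$, Part 3 of Theorem~\ref{th:LDP} yields (\ref{explicit}). If $\gamma_0>(1-ad)/2$, then $\theta>-1$. Under (M) we then have $v_n=o(n^{(1-ad)/2})$, so $\log m_n\asymp\log n$, and $s_n\asymp n^{1-ad}/v_n^2$. Therefore
\[
(r_n/s_n)^\rho\asymp v_n^{2\rho-1}(\log n)^\rho\,n^{-ad(1-\rho)},
\]
and Part 2 of Theorem~\ref{th:MDP} applies.\qed

\begin{thebibliography}{99}
\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem{De} Deheuvels, P. (1973). Sur l'estimation s\'equentielle de la densit\'e. \emph{C. R. Acad. Sci. Paris S\'er. A} 276, 1119--1121.
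\bibitem{DZ} Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\bibitem{FOS} Formica, M.R., Ostrovsky, E. and Sirota, L. (2024). Confidence regions for the multidimensional density in the uniform norm based on the recursive Wolverton--Wagner estimation. arXiv:2409.01451.
\bibitem{Gao} Gao, F. (2003). Moderate deviations and large deviations for kernel density estimators. \emph{J. Theoret. Probab.} 16, 401--418.
\bibitem{GRR} Garsia, A.M., Rodemich, E. and Rumsey, H. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana Univ. Math. J.} 20, 565--578.
\bibitem{IW} Iksanov, A. and Wachtel, V. (2023). Precise tail behavior of some Dirichlet series. arXiv:2310.10097.
\bibitem{Lo} Louani, D. (1998). Large deviations limit theorems for the kernel density estimator. \emph{Scand. J. Statist.} 25, 243--253.
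\bibitem{MPS} Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. \emph{J. Statist. Plann. Inference} 139, 2459--2478.
\bibitem{MPT} Mokkadem, A., Pelletier, M. and Thiam, B. (2006). Large and moderate deviations principles for recursive kernel estimators of a multivariate density and its partial derivatives. arXiv:math/0601429.
\bibitem{MPW} Mokkadem, A., Pelletier, M. and Worms, J. (2005). Large and moderate deviations principles for kernel estimation of a multivariate density and its partial derivatives. \emph{Aust. N. Z. J. Stat.} 47, 489--502.
\bibitem{MS} Montgomery-Smith, S.J. (1990). The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 517--522.
\bibitem{Sa} Slaoui, Y. (2013a). Large and moderate deviation principles for recursive kernel density estimators defined by stochastic approximation method. arXiv:1301.6392.
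\bibitem{Sb} Slaoui, Y. (2013b). Large and moderate deviation principles for averaged stochastic approximation method for the estimation of a regression function. arXiv:1304.7678.
\bibitem{Sc} Slaoui, Y. (2019). Large and moderate deviation principles for nonparametric recursive kernel distribution estimators defined by stochastic approximation method. \emph{Opuscula Math.} 39, 733--746.
\bibitem{WW} Wolverton, C.T. and Wagner, T.J. (1969). Asymptotically optimal discriminant functions for pattern classification. \emph{IEEE Trans. Inform. Theory} 15, 258--265.
\end{thebibliography}

\end{document}
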